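\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\En}{\mathcal{E}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\esupp}{esupp}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Sparse Multiple Kernel Learning:\\ Support Identification up to Period Two}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sparse multiple kernel learning selects a few kernels from a given family by minimizing a regularized empirical risk, typically with the forward-backward algorithm. Without a qualification condition, the support of the iterates is known to lie eventually between the support and the extended support of their limit. We describe what happens between these bounds on the whole range $]0,2/L[$ of step sizes, where $L$ is the Lipschitz constant of the gradient of the risk. With no further assumption, the support eventually has period at most two, up to groups of norm $O(\exp(-cn^2))$ at iteration $n$. This remainder vanishes for generic degenerate problems, but its order is optimal in general. Moreover, for steps larger than $1/L$, the exact support can follow an arbitrary prescribed pattern, even on a strongly convex group lasso problem. The analysis rests on an asymptotic expansion of the iterates to all exponential orders.
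\end{abstract}

\section{Introduction}

A kernel method estimates a function from examples $(x_i,y_i)_{i=1}^m\subset\R^d\times\R$ by fitting a linear model in a feature space. When several feature maps are available, a sparsity inducing penalty lets the data decide which ones to keep \cite{BLJ}. The estimator is computed iteratively, so the kernels actually selected are those of an iterate. This paper is about how that selection evolves.

\smallskip
\noindent\textbf{Sparse Multiple Kernel Learning}.
Let $\Phi_g\colon\R^d\to H_g$, $1\le g\le G$, be feature maps into separable Hilbert spaces, and let $H=H_1\times\dots\times H_G$. Put $X_gw_g=(\langle\Phi_g(x_i),w_g\rangle)_{i=1}^m$, $Xw=\sum_gX_gw_g$ and $K_g=X_gX_g^*$. Absorbing the sample size in $\lambda>0$, the problem is
\begin{equation}\label{MKL}\tag{MKL}
\min_{w\in H}\ \mathcal P(w):=\lambda\sum_{g=1}^G\|w_g\|+\frac12\|Xw-y\|^2 .
\end{equation}
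The group lasso is the case where the $\Phi_g$ are the projections onto disjoint blocks of coordinates.

\smallskip
\noindent\textbf{The Iterative Kernel Thresholding Algorithm}.
Let $L=\|X\|^2=\|\sum_gK_g\|$ and $\tau\in\,]0,2/L[$. Written in terms of $w$, the algorithm of \cite{MRS,GRV} is
\begin{equation}\label{IKTA}\tag{IKTA}
w^{n+1}=\G\big(w^n-\tau X^*(Xw^n-y)\big),
\end{equation}
where $\G(z)_g=(1-\lambda\tau/\|z_g\|)_+z_g$. It starts from $w_g^0=X_g^*\alpha_g^0$, with $\alpha_g^0\in\R^m$. The iterates therefore stay in the finite dimensional space $E=\prod_g\ran X_g^*$, and they converge to a solution $\bar w$ \cite[Proposition 1]{GRV}. Set $\bar\eta=X^*(y-X\bar w)/\lambda$ and
\[
\supp(w)=\{g:w_g\ne0\},\quad \esupp(\bar w)=\{g:\|\bar\eta_g\|=1\}.
\]
Garrigos, Rosasco and Villa \cite{GRV} proved that, for $n$ large,
\begin{equation}\label{sandwich}
\supp(\bar w)\subset\supp(w^n)\subset\esupp(\bar w).
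\end{equation}
We write $A=\supp(\bar w)$ and $D=\esupp(\bar w)\setminus A$, and call the groups in $D$ \emph{degenerate}. The qualification condition of \cite{GRV} is $D=\emptyset$, in which case \eqref{sandwich} gives exact recovery. Otherwise, \eqref{sandwich} says nothing about the degenerate groups. We determine their behavior under the same hypotheses. In particular, we allow kernels of any rank and long steps $\tau\in\,]1/L,2/L[$, for which the support need not stabilize.

\section{Main results}

We start from a known fact \cite{Tse,ZZS}.

\begin{proposition}\label{P:lin}
There is $q\in\,]0,1[$ such that $w^n-\bar w=O(q^n)$.
\end{proposition}

A \emph{quasi-polynomial} is a sequence $p(n)$ that is polynomial on the even integers and polynomial on the odd integers. An \emph{exponential polynomial} is a finite sum $\sum_j\rho_j^np_j(n)$, with quasi-polynomials $p_j$ and distinct \emph{bases} $\rho_j>0$. A sequence is \emph{expandable} if, for every $r>0$, it equals an exponential polynomial up to $O(r^n)$. Constant sequences count as $2$-periodic.

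Our first main result sharpens \eqref{sandwich} for every problem, step size and initialization.

\begin{theorem}[Identification up to period two]\label{T:main}
Let $(w^n)$ be generated by \ref{IKTA}, with limit $\bar w$. Then $(w^n)$ is expandable. Moreover, there are $c>0$ and a $2$-periodic sequence of sets $(S_n)$ such that, for $n$ large,
\begin{gather*}
\supp(\bar w)\subset S_n\subset\supp(w^n)\subset\esupp(\bar w),\\
\sum_{g\notin S_n}\|w_g^n\|\le\exp(-cn^2).
\end{gather*}
For $i\in\{0,1\}$ and $g\in S_i\cap D$, there are $a>0$, an integer $k\ge0$ and $\rho\in\,]0,1[$ such that $\|w_g^n\|\sim an^k\rho^n$ along $n\equiv i\pmod 2$.
\end{theorem}

Thus no group decays at a speed intermediate between geometric and Gaussian. For instance, one always has
\[
\{g:\|w_g^n\|>n^{-n}\}=S_n\quad\text{for $n$ large}.
\]
Section \ref{S:ex} shows that neither the period two nor the exponent $n^2$ can be improved.

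Our second result removes the remainder for most degenerate problems. For $g\in A\cup D$, let $P_g$ be the orthogonal projection of $\ran X_g^*$ onto $\R\bar\eta_g$, and put
\[
J_g=P_g+\frac{\|\bar w_g\|}{\|\bar w_g\|+\lambda\tau}(\mathrm{Id}-P_g).
\]
Put $J_g=0$ for the other groups. Let $J$ be the resulting block diagonal operator on $E$, and define
\[
M=\mathrm{Id}-\tau X^*X,\quad \Lambda=J^{1/2},\quad N=\Lambda M\Lambda .
\]
We regard $N$ as a symmetric operator on $F=\ran J$. For $x\in F$ and $g\in D$, we identify $x_g\in\R\bar\eta_g$ with the number $\langle\bar\eta_g,x_g\rangle$. Let $F_I=\{x\in F:\supp(x)\subset I\}$, and let $N_{II'}\colon F_{I'}\to F_I$ denote the blocks of $N$. We say that the \emph{spectral condition} (SC) holds if, for all sets $I,I'$ between $A$ and $A\cup D$:
\begin{itemize}
\item[(a)] $N_{II'}$ has full rank;
\item[(b)] if $x$ is an eigenvector of $N_{I'I}N_{II'}$ with positive eigenvalue, and $x_h>0$ for all $h\in I'\cap D$, then $(Nx)_g\ne0$ for all $g\in D\setminus I$.
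\end{itemize}

\begin{theorem}[Exact identification]\label{T:exact}
In each of the following cases, $\supp(w^n)=S_n$ for $n$ large.
\begin{itemize}
\item[(i)] $D=\{h\}$ is a singleton, and $1/\tau$ is an eigenvalue of neither $K_A:=\sum_{g\in A}K_g$ nor $K_A+(X_h\bar\eta_h)(X_h\bar\eta_h)^\top$.
\item[(ii)] Condition (SC) holds.
\end{itemize}
Lebesgue almost every symmetric operator on $F$ satisfies (SC).
\end{theorem}

All solutions share the same $\bar\eta$. So, for a given problem with arbitrary kernels, the eigenvalue condition in (i) excludes only finitely many step sizes. Case (ii) allows any number of degenerate groups. For example, in the group lasso with $m\ge d$, fix $\lambda$, $\tau$, $\bar w$ and any subgradient $\bar\eta$ of $\sum_g\|w_g\|$ at $\bar w$. Draw a Gaussian matrix $X$ and set $y=X\bar w+\lambda X(X^*X)^{-1}\bar\eta$. The problem then has the prescribed degeneracy, and (SC) holds almost surely because $N$ has a density.

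One might expect exact periodicity to hold always. Our third result shows that, beyond $1/L$, every pattern can occur.

\begin{theorem}[Arbitrary support patterns]\label{T:chaos}
Let $k\ge1$ and $\theta\in\,]1,2[$. There is a group lasso problem, with $X$ invertible and $2^{k+1}+k+3$ groups of dimension two, with the following property. For every $\tau\in[\theta/L,2/L[$ and every sequence $(\Sigma_n)_{n\ge1}$ of subsets of $\{1,\dots,k\}$, some initialization of \ref{IKTA} gives
\[
(\forall n\ge1)\quad\supp(w^{2n})\cap\{1,\dots,k\}=\Sigma_n .
\]
\end{theorem}

\noindent\textbf{Relation with previous works:}
Under a qualification condition, finite identification holds for partly smooth regularizers \cite{LFP}, with iteration bounds in the separable, strongly convex case \cite{NSH}. The linear regimes of the lasso iteration are studied in \cite{TBZ}. Without qualification, inclusions like \eqref{sandwich} are proved in \cite{HYZ} for the lasso, in \cite{FMP} for mirror-stratifiable functions, and in \cite{GRV,GRV2} in Hilbert spaces. These are the results closest to ours. That identification then depends on the step size and the initialization is noted in \cite{BI}. Another approach recovers $\supp(\bar w)$ by discarding small entries \cite{FFK,XTY}. It does not describe the support of the iterates themselves. For smooth gradient descent, the leading direction of the error is studied in \cite{BBMS,CLPZ}, and \cite{CLPZ} finds alternation for long steps. A leading term is not enough here, since a degenerate group may first appear at any order. We are not aware of earlier versions of Theorems \ref{T:main}--\ref{T:chaos}.

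The proofs borrow several ideas. The two-step energy \eqref{energy} comes from the period-two theorems for symmetric neural networks \cite{GO,MW}. Those theorems concern limit states, which here reduce to $\bar w$, whereas we use the energy at every scale of the error and with resonant forcing. Inequality \eqref{loj} is in the spirit of \cite{LT}. We also use the Lyapunov--Perron construction, the classical Noetherian argument for invariant ideals, and the interval covering argument of \cite{LY}.

\section{Examples}\label{S:ex}

In both examples $\lambda=\tau=1$. We prescribe $M$ and $\bar\eta$, and take $X=(\mathrm{Id}-M)^{1/2}$ and $y=X^{-1}\bar\eta$. Then $\bar w=0$, all groups are degenerate, and $w^{n+1}=\G(\bar\eta+Mw^n)$.

\begin{example}[Period two]
Let $H_1=H_2=\R$, $\bar\eta=(1,1)$ and $Mw=\rho(w_2,w_1)$, with $\rho\in\,]0,1[$. Then $\tau L=1+\rho$. The iterates $(1,0),(0,\rho),(\rho^2,0),\dots$ give $S_0=\{1\}$ and $S_1=\{2\}$.
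\end{example}

\begin{example}[Gaussian decay]
Let $H_1=\R^2$ and $H_2=\R$, and write $w=((r,s),t)$. Take $\bar\eta=((1,0),1)$ and $Mw=\frac12((r,t),s)$, so that $\tau L=3/2$. Start with positive entries and $\|w^0\|\le1$. Both properties persist. With $z=(1+r_n/2,\,t_n/2)$, we have $1+r_n/2\le\|z\|\le2$ and
\[
(r_{n+1},s_{n+1})=(\|z\|-1)z/\|z\|,\qquad t_{n+1}=s_n/2 .
\]
Hence $r_{n+1}\ge r_n/4$ and $r_nt_n/16\le t_{n+2}\le\|w^{n+1}\|t_n/4$. The upper bound shows that $2\notin S_0\cup S_1$. The lower bound gives $\|w_2^n\|\ge\exp(-Cn^2)$ for some $C$ and all $n\ge1$.
\end{example}

\noindent\textbf{Discussion on the results}.
The exact support and the numerically visible support behave differently. The first can be aperiodic. The second is eventually $2$-periodic, since the irregular groups of Theorem \ref{T:chaos} are extremely small by Theorem \ref{T:main}. Like \eqref{sandwich}, our statements are asymptotic. The sets $S_n$ and the constants may depend on the initialization, and we do not bound the time at which the periodic regime starts.

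\section{Proofs}

Superscripts on vectors and on their components are indices. The letters $C,c$ denote positive constants which may change from line to line, and relations between sequences are meant for $n$ large. A sequence is \emph{flat} if it is $O(r^n)$ for every $r>0$. On each parity class, an expandable sequence is either flat or of the form $n^k\rho^n(a+o(1))$ with $a\ne0$.

We use Hoffman's bound \cite{Hof}: the distance from $x$ to a nonempty polyhedron $\{x':Bx'\le\beta\}$ is at most $C\|(Bx-\beta)_+\|$, where $C$ depends only on $B$. We also use that the ring of real analytic germs at a point of a Euclidean space is Noetherian.

\subsection{Proof of Proposition \ref{P:lin}}

We recall the standard argument. The optimality of $\bar w$ gives
\[
\mathcal P(w)-\mathcal P(\bar w)=\tfrac12\|X(w-\bar w)\|^2+\lambda\sum_g(\|w_g\|-\langle\bar\eta_g,w_g\rangle).
\]
Let $Z_g=\R_+\bar\eta_g$ if $\|\bar\eta_g\|=1$, and $Z_g=\{0\}$ otherwise. On bounded sets, the $g$-th summand is at least $c\dist(w_g,Z_g)^2$. The solution set is the polyhedron $Z=\{w\in\prod_gZ_g:Xw=X\bar w\}$. By Hoffman's bound, $e_n:=\mathcal P(w^n)-\mathcal P(\bar w)\ge c\dist(w^n,Z)^2$.

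Since $M(w^n-w^{n+1})/\tau\in\partial\mathcal P(w^{n+1})$, convexity now yields $e_{n+1}\le C\|w^{n+1}-w^n\|^2$. Together with the descent inequality $e_n-e_{n+1}\ge(1/\tau-L/2)\|w^{n+1}-w^n\|^2$, this shows that $e_n$, and then $\|w^{n+1}-w^n\|$, decays geometrically. \qed

\subsection{Expansions for symmetric threshold recursions}

Fix orthonormal coordinates on $F$, adapted to the groups and including the $x_g$, $g\in D$. A \emph{gate} is a map $\Pi\colon F\to F$ acting on each coordinate as the identity, the positive part, or zero. It is the projection onto the convex cone $\ran\Pi$. The following facts are checked coordinate by coordinate.
\begin{itemize}
\item[(G1)] The vectors $\Pi v$ and $v-\Pi v$ have no common nonzero coordinate. Also, $\langle x,v\rangle\le\langle x,\Pi v\rangle$ for $x\in\ran\Pi$, and $\Pi(v-t\Pi v)=(1-t)\Pi v$ for $t\le1$.
\item[(G2)] Let $(\Pi_n)$ be $2$-periodic gates and $(a^n)$ an exponential polynomial. Then $\Pi_na^n$ is eventually an exponential polynomial. Suppose that, on each parity class, $\|v^n\|$ is negligible compared with every coordinate of $a^n$ that is not identically zero there. Then $\Pi_n(a^n+v^n)=\Pi_na^n+\Pi_n'v^n$ for some $2$-periodic gates $(\Pi'_n)$.
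\end{itemize}
In this subsection, $N$ is any symmetric operator and $(\Pi_n)$ is any $2$-periodic sequence of gates.

\begin{lemma}\label{L:crit}
Let $p$ be a quasi-polynomial and $0<s<1$. Suppose that $\limsup\|v^n\|^{1/n}\le1$ and
\begin{equation}\label{rec}
v^n=N\Pi_{n-1}v^{n-1}+p(n)+O(s^n).
\end{equation}
Then $v^n$ is a quasi-polynomial up to a geometrically decaying error.
\end{lemma}

\begin{proof}
\emph{Step 1: energy estimates.} Consider sequences $\xi^n,\gamma^n$ of subexponential growth, and a $2$-periodic $p_0^n$, such that
\begin{equation}\label{xi}
\xi^n=\Pi_n(N\xi^{n-1}+p_0^n+\gamma^n).
\end{equation}
Put $\Delta^n=\xi^n-\xi^{n-2}$, $\Gamma_n=\|\gamma^n\|^2+\|\gamma^{n-1}\|^2$ and
\begin{multline}\label{energy}
\En_n=\tfrac12\|\xi^n\|^2+\tfrac12\|\xi^{n-1}\|^2-\langle N\xi^{n-1},\xi^n\rangle\\
-\langle p_0^n,\xi^n\rangle-\langle p_0^{n-1},\xi^{n-1}\rangle .
\end{multline}
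By symmetry of $N$, we have $\En_n-\En_{n-1}=\varphi(\xi^n)-\varphi(\xi^{n-2})$, where $\varphi(x)=\frac12\|x\|^2-\langle N\xi^{n-1}+p_0^n,x\rangle$. The point $\xi^n$ minimizes the $1$-strongly convex function $\varphi-\langle\gamma^n,\cdot\rangle$ on $\ran\Pi_n$, which contains $\xi^{n-2}$. Hence
\begin{equation}\label{desc}
\begin{split}
\En_n-\En_{n-1}&\le-\tfrac12\|\Delta^n\|^2+\langle\gamma^n,\Delta^n\rangle\\
&\le-\tfrac14\|\Delta^n\|^2+\Gamma_n .
\end{split}
\end{equation}

View \eqref{energy} as a quadratic function of $(\xi^n,\xi^{n-1})$. On the nonzero coordinates of this pair, its gradient coincides with $(\gamma^n,\gamma^{n-1}-N\Delta^n)$, by (G1). For any quadratic function $Q$ on a Euclidean space, either $\inf\|\nabla Q\|>0$, or $Q$ has a unique critical value $\ell$ and $|Q-\ell|\le C\|\nabla Q\|^2$. Apply this on the finitely many coordinate subspaces, for both parities. We obtain a finite set $\mathcal L$ and $\epsilon_0>0$ such that
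\begin{equation}\label{loj}
\dist(\En_n,\mathcal L)\le C(\|\Delta^n\|^2+\Gamma_n)
\end{equation}
whenever $\|\Delta^n\|^2+\Gamma_n\le\epsilon_0$. If $p_0=0$, we can take $\mathcal L=\{0\}$ and $\epsilon_0=+\infty$.

Suppose that, for some $\ell$, the sequence $e_n=\En_n-\ell$ satisfies
\begin{equation}\label{loj2}
(\forall n\ge n_0)\quad|e_n|\le C(\|\Delta^n\|^2+\Gamma_n).
\end{equation}
Then \eqref{desc} gives $e_n+c|e_n|\le e_{n-1}+C\Gamma_n$ with $0<c<1$. Setting $\vartheta=1/(1+c)$, the positive and negative parts satisfy
\begin{align*}
(e_n)_+&\le\vartheta(e_{n-1})_++C\Gamma_n,\\
(e_{n-1})_-&\le\vartheta(e_n)_-+C\Gamma_n .
\end{align*}
Iterate the first inequality down to $n_0$. Iterate the second up to infinity, which is possible because $e_n$ grows subexponentially. With \eqref{desc}, this gives
\begin{equation}\label{green}
|e_n|+\|\Delta^n\|^2\le C\vartheta^n+C\sum_{l\ge n_0}\vartheta^{|n-l|}\Gamma_l .
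\end{equation}

\emph{Step 2: polynomial growth.} Apply \eqref{green} with $\xi^n=\Pi_nv^n$, $p_0=0$ and $\gamma^n=p(n)+O(s^n)$. It shows that $\Delta^n$, and hence $v^n$, grows at most polynomially. So there is an integer $d\ge0$ with
\begin{equation}\label{deg}
\deg p\le d,\qquad v^n=o(n^{d+1}).
\end{equation}
We argue by induction on $d$.

From now on, let $\xi^n=\Pi_nv^n/n^d$. Apply $\Pi_n$ to \eqref{rec}, divide by $(n-1)^d$, and use the last identity in (G1) with $1-t=(1-1/n)^d$. This gives \eqref{xi}, where $p_0^n$ is the coefficient of $n^d$ in $p(n)$. If $d=0$, then $\gamma^n=O(s^n)$. If $d\ge1$, then
\begin{equation}\label{gamma}
\gamma^n=\frac dn(p_1^n-\xi^n)+O\Big(\frac{1+\|\xi^n\|}{n^2}\Big)
\end{equation}
for a $2$-periodic $p_1^n$. In both cases $\xi^n=o(n)$ and $\gamma^n\to0$.

\emph{Step 3: the energy converges.} By \eqref{desc}, the upward jumps of $\En_n$ tend to zero. By \eqref{desc} and \eqref{loj}, for each $\epsilon>0$ there is $c>0$ such that, for $n$ large, $\dist(\En_n,\mathcal L)\ge\epsilon$ implies $\En_n\le\En_{n-1}-c$. So each level outside $\mathcal L$ is crossed upwards only finitely often, and $\En_n$ has a limit in $[-\infty,+\infty]$. If this limit is not in $\mathcal L$, then $\En_n\le C-cn$. But \eqref{xi} and (G1) give
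\[
\En_n=\tfrac12\|\xi^{n-1}\|^2-\tfrac12\|\xi^n\|^2+\langle\gamma^n,\xi^n\rangle-\langle p_0^{n-1},\xi^{n-1}\rangle,
\]
so that $\sum_{l\le n}\En_l=o(n^2)$, a contradiction.

Thus $\En_n\to\ell\in\mathcal L$. It follows that $\Delta^n\to0$, and that \eqref{loj2} and \eqref{green} hold. If $d=0$, then $\Delta^n$ decays geometrically. So $\xi^n$ and $v^n$ are $2$-periodic up to a geometrically decaying error, which starts the induction. Let now $d\ge1$.

\emph{Step 4: $\xi^n$ is bounded and varies slowly.} Put
\[
\Psi_n=1+\tfrac d2\|\xi^n-p_1^n\|^2+\tfrac d2\|\xi^{n-1}-p_1^{n-1}\|^2 .
\]
Since $\Delta^n$ is bounded, $\sqrt{\Psi_n}$ has bounded increments. So $\Gamma_l\le C\Psi_l/l^2\le C(1+|n-l|)^4\Psi_n/n^2$, and \eqref{green} gives $|e_n|\le C\Psi_n/n^2$. In particular $V_n:=(n+1)e_n+\Psi_n\sim\Psi_n$.

By convexity, $d\langle p_1^n-\xi^n,\Delta^n\rangle\le\Psi_{n-1}-\Psi_n$. Multiply the first inequality of \eqref{desc} by $n$ and use \eqref{gamma} to get
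\[
V_n-V_{n-1}\le-\tfrac n4\|\Delta^n\|^2+CV_n/n^2 .
\]
Therefore $V_n$ and $\xi^n$ are bounded, and $\sum n\|\Delta^n\|^2<\infty$. By the Cauchy--Schwarz inequality, $\sum_{n=j}^{4j}\|\Delta^n\|\to0$.

\emph{Step 5: convergence.} Identify $2$-periodic sequences with elements of $F^2$, and put $(\mathcal Q\omega)^n=\omega^n-N\omega^{n-1}$. Let $\omega$ be the limit of $(\xi^{2j},\xi^{2j+1})$ along a subsequence, and let $\nu^n=N\xi^{n-1}+p_0^n+\gamma^n-\xi^n$. By Step 4, along this subsequence and uniformly for $2j\le n\le4j$,
\begin{equation}\label{unif}
\xi^n-\omega^n\to0,\qquad\nu^n-(p_0-\mathcal Q\omega)^n\to0 .
\end{equation}
Let $\mathcal A$ be the affine space of those $\omega'\in F^2$ such that $\omega'$ vanishes on every coordinate where $\omega$ does, and $p_0-\mathcal Q\omega'$ vanishes on every coordinate where $p_0-\mathcal Q\omega$ does. Only finitely many such spaces exist.

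Let $u\in\mathcal A-\omega$. By (G1), $\xi^n$ and $\nu^n$ have no common nonzero coordinate. So \eqref{unif} implies, for $j$ large and $2j<n\le4j$,
\[
\langle u^n,\nu^n\rangle=0,\qquad\langle u^{n-1}-Nu^n,\xi^{n-1}\rangle=0 .
\]
These identities combine into
\[
\langle u^n,\xi^n\rangle-\langle u^{n-1},\xi^{n-1}\rangle=\langle u^n,p_0^n+\gamma^n\rangle .
\]
Summing over $2j<n\le4j$, with inner products in $F^2$, we get
\[
j\langle u,p_0\rangle+\tfrac{d\log2}{2}\langle u,p_1-\omega\rangle=o(1).
\]
Both inner products must vanish. Hence $\omega$ is the orthogonal projection of $p_1$ onto $\mathcal A$. The bounded sequence $(\xi^{2j},\xi^{2j+1})$ thus has finitely many cluster points. Since $\Delta^n\to0$, it converges to one of them, $\omega$.

Finally, put $\hat\omega^n=N\omega^{n-1}+p_0^n$. Then $\tilde v^n:=v^n-n^d\hat\omega^n=o(n^d)$ and $\Pi_n\hat\omega^n=\omega^n$. By (G2), $\tilde v^n$ satisfies \eqref{rec} with new gates and the forcing $(n-1)^dN\omega^{n-1}+p(n)-n^d\hat\omega^n$, whose degree is at most $d-1$. This is \eqref{deg} for $d-1$, and the induction is complete.
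\end{proof}

\begin{lemma}\label{L:exp}
Let $v^{n+1}=N\Pi_nv^n+f^n+O(s^n)$, where $f^n$ is an exponential polynomial and $s>0$. For every $s'>s$, $v^n$ is an exponential polynomial up to $O(s'^{\,n})$.
\end{lemma}

\begin{proof}
The rate $\rho=\limsup\|v^n\|^{1/n}$ is finite. If $\rho\le s$, we are done. Otherwise, the recursion shows that $f$ has no base above $\rho$. Lemma \ref{L:crit}, applied to $v^n/\rho^n$ and $N/\rho$, gives $v^n=\rho^n\pi(n)+\tilde v^n$, where $\pi\ne0$ is a quasi-polynomial and $\tilde v$ has a smaller rate. By (G2), $\tilde v$ satisfies a recursion of the same kind, with new gates, and with $f$ modified only in its term of base $\rho$. We repeat the argument with $\tilde v$.

If $\rho$ is not a base of $f$, the $2$-periodic leading coefficient $\omega\ne0$ of $\pi$ satisfies $\rho\omega^{n+1}=N\Pi_n\omega^n$. Then $\rho^2$ is an eigenvalue of $NQ_1NQ_0$ for some coordinate projections $Q_0,Q_1$. The successive rates thus decrease strictly within a fixed finite set, so the process stops.
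\end{proof}

\subsection{Flat sequences in analytic dynamics}

\begin{lemma}\label{L:gauss}
Let $a_n\ge0$ be flat, $k\ge1$, $0<q<1$, and
\[
a_n\le Ca_{n+1}+Cq^n\sum_{j=0}^ka_{n-j}+C\exp(-cn^2).
\]
Then $a_n=O(\exp(-c'n^2))$ for some $c'>0$.
\end{lemma}

\begin{proof}
Assume $C\ge1$, and put $R_n=\sum_{l\ge n}(2C)^la_l<\infty$. Summing the hypothesis gives
\[
R_n\le\tfrac12R_n+C'q^nR_{n-k}+C'\exp(-cn^2/2).
\]
Choose $0<c'<c/2$ with $q\exp(2kc')<1$. Then $\tilde R_n=\exp(c'n^2)R_n$ eventually satisfies $\tilde R_n\le\frac12\tilde R_{n-k}+1$, so it is bounded.
\end{proof}

In the next two lemmas, $T$ is a map of a Euclidean space, analytic near a fixed point $\bar\zeta$, and $0<q<1$.

\begin{lemma}\label{L:shadow}
Suppose that $\zeta^n-\bar\zeta=O(q^n)$ and that $f^n=\zeta^{n+1}-T(\zeta^n)$ is flat. Then there is an orbit $(\tilde\zeta^n)_{n\ge n_0}$ of $T$ such that $\zeta^n-\tilde\zeta^n$ is flat.
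\end{lemma}

\begin{proof}
Let $B=T'(\bar\zeta)$. The difference $\psi^n=\zeta^n-\tilde\zeta^n$ must solve $\psi^{n+1}=B\psi^n+f^n+R_n(\psi^n)$, where $R_n(\psi)=T(\zeta^n)-T(\zeta^n-\psi)-B\psi$. We have $R_n(0)=0$, and $R_n$ is $O(q^n)$-Lipschitz on the ball of radius $q^n$.

Split the space into invariant subspaces on which $B$ is respectively nilpotent and invertible. Let $Q_0,Q_1$ be the associated projections, and $B_1$ the invertible part. The formula
\[
(\mathcal Ku)^n=\sum_{n_0\le l<n}B^{n-1-l}Q_0u^l-\sum_{l\ge n}B_1^{n-1-l}Q_1u^l
\]
solves $\psi^{n+1}=B\psi^n+u^n$. Fix $0<r_0\le q$ with $r_0\|B_1^{-1}\|<1$. For each $r\le r_0$, $\mathcal K$ is bounded for the norm $\sup_{n\ge n_0}r^{-n}\|u^n\|$, uniformly in $n_0$. For $r=r_0$ and $n_0$ large, $\psi\mapsto\mathcal K(f+R(\psi))$ is therefore a contraction of the unit ball. If its fixed point is $O(r^n)$ with $r\le r_0$, the fixed point equation shows that it is $O((qr)^n)$. So it is flat.
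\end{proof}

\begin{lemma}\label{L:noeth}
Let $(\zeta^n)$ be an orbit of $T$ with $\zeta^n-\bar\zeta=O(q^n)$. Let $\varphi$ be analytic near $\bar\zeta$, with $\varphi(\zeta^n)$ flat. Then $\varphi(\zeta^n)=O(\exp(-cn^2))$. If $T'(\bar\zeta)$ is invertible, then $\varphi(\zeta^n)=0$ for $n$ large.
\end{lemma}

\begin{proof}
The analytic germs that are flat along the orbit form an ideal $\mathcal I$, which is stable under $T^*\colon\varphi\mapsto\varphi\circ T$. Take generators $\varphi_1,\dots,\varphi_k$. It suffices to bound the flat sequence $u^n=(\varphi_j(\zeta^n))_{j}$. Expressing the $\varphi_j\circ T$ in terms of the generators gives $u^{n+1}=Bu^n+O(q^n\|u^n\|)$ for a constant matrix $B$.

Decompose $\R^k=\ran B^k\oplus\ker B^k$. On the first summand $B$ is invertible, so that component of $u^n$ has norm at most $C\|u^{n+1}\|+Cq^n\|u^n\|$. Iterating the recursion $k$ times bounds the other component by $Cq^n\sum_{j=1}^k\|u^{n-j}\|$. Lemma \ref{L:gauss} gives the first claim.

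If $T'(\bar\zeta)$ is invertible, then $T^*$ is a ring automorphism. The increasing chain of ideals $(T^*)^{-j}\mathcal I$ stabilizes, which forces $T^*\mathcal I=\mathcal I$. So the $\varphi_j\circ T$ generate $\mathcal I$, and $\|u^n\|\le C\|u^{n+1}\|$. A flat sequence with this property is eventually zero.
\end{proof}

\subsection{Proof of Theorem \ref{T:main}}

Put $b=\tau X^*y$ and $z^{n+1}=Mw^n+b$, so that $w^n=\G(z^n)$. By Proposition \ref{P:lin}, $z^n-\bar z=O(q^n)$, where $\bar z=\bar w+\lambda\tau\bar\eta$. Write
\[
\G(z)_g=\sigma_g(z)_+u_g(z),\qquad\sigma_g(z)=\|z_g\|-\lambda\tau,
\]
with $u_g(z)=z_g/\|z_g\|$. The number $\sigma_g(\bar z)$ is positive on $A$, zero on $D$ and negative elsewhere, which gives \eqref{sandwich}. For $g\in A\cup D$, the maps $\sigma_g$ and $u_g$ are analytic near $\bar z$. Moreover $u_g(\bar z)=\bar\eta_g$, and the derivative of $\sigma_gu_g$ at $\bar z$ is $J_g$.

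\emph{Step 1: expansion.} Suppose that $z^n=a^n+\psi^n$, where $a^n$ is an exponential polynomial and $\psi^n=O(r^n)$ with $r\le q$. This holds for $r=q$ and $a^n=\bar z$. We show that $r$ can be replaced by $r\sqrt q$.

Since $a^n-\bar z=O(q^n)$, Taylor's formula shows that $\varphi(a^n)$ is expandable for every $\varphi$ analytic near $\bar z$. Hence $\varphi(z^n)-\varphi'(\bar z)\psi^n$ is an exponential polynomial up to $O((qr)^n)$. In particular, for $g\in D$,
\[
\sigma_g(z^n)=h_g(n)+(\Lambda\psi^n)_g+O((qr)^n)
\]
for an exponential polynomial $h_g$.

Fix a parity class. If $h_g(n)$ is not $O(r^n)$ on it, then $\sigma_g(z^n)$ eventually has the sign of the leading term of $h_g$. In that case, either $w_g^n=(\sigma_gu_g)(z^n)$, as for the groups of $A$, or $w_g^n=0$. If instead $h_g(n)=O(r^n)$, then
\[
w_g^n=\big(h_g(n)+(\Lambda\psi^n)_g\big)_+\bar\eta_g+O((qr)^n).
\]
Let $h^n\in F$ have coordinate $h_g(n)$ in this last case, and zero coordinates otherwise. Put $v^n=\Lambda\psi^n+h^n$. We have shown that
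\begin{equation}\label{wexp}
w^n=\Lambda\Pi_nv^n+\tilde a^n+O((qr)^n)
\end{equation}
for some $2$-periodic gates $\Pi_n$ and an exponential polynomial $\tilde a^n$. Since $v^{n+1}=\Lambda(Mw^n+b-a^{n+1})+h^{n+1}$, Lemma \ref{L:exp} applies with $s=qr$. So $v^n$ is an exponential polynomial up to $O((r\sqrt q)^n)$. Gates are Lipschitz, so by (G2) and \eqref{wexp} the same holds for $w^n$, and then for $z^n$. By induction, $w^n$, $z^n$ and $\sigma_g(z^n)$, $g\in D$, are expandable.

For each parity $i$, let $U_i$ be the set of $g\in D$ for which $\sigma_g(z^n)$ is flat on that class. Let $S_i$ consist of $A$ and of those $g\in D\setminus U_i$ for which its leading term is positive. Extend both definitions periodically. As $\|w_g^n\|=\sigma_g(z^n)_+$, we obtain the stated equivalents, and
\begin{equation}\label{SU}
S_n\subset\supp(w^n)\subset S_n\cup U_n .
\end{equation}
From now on, $\Pi_n$ is the gate equal to the identity on the groups of $S_n$, to the positive part on $U_n$, and to zero elsewhere.

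\emph{Step 2: comparison with an analytic orbit.} Let $\G_n(z)$ have blocks $(\sigma_gu_g)(z)$ for $g\in S_n$, and zero blocks otherwise. The maps $T_n=M\G_n+b$ are analytic near their fixed point $\bar z$, and $z^{n+1}-T_n(z^n)$ is flat. Apply Lemma \ref{L:shadow} to $T_1\circ T_0$ and $(z^{2n})$. We get sequences with
\[
\tilde w^n=\G_n(\tilde z^n),\qquad\tilde z^{n+1}=M\tilde w^n+b,
\]
such that $z^n-\tilde z^n$ and $\delta^n:=w^n-\tilde w^n$ are flat. Lemma \ref{L:noeth}, applied to $\sigma_g$ for $g\in U_0$ and to $\sigma_g\circ T_0$ for $g\in U_1$, gives
\[
\varepsilon_n:=\sum_{g\in U_n}|\sigma_g(\tilde z^n)|=O(\exp(-cn^2)).
\]
We have $z^n-\tilde z^n=M\delta^{n-1}$. Linearize $\sigma_gu_g$ for $g\in S_n$, and $\sigma_g$ for $g\in U_n$. With $\Theta_n=\Lambda\Pi_n\Lambda M$, this yields
\begin{equation}\label{diff}
\delta^n=\Theta_n\delta^{n-1}+O(q^n\|\delta^{n-1}\|+\varepsilon_n).
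\end{equation}

\emph{Step 3: the Gaussian bound.} Let $x\in\ran\Pi_n$, $x'=\Pi_{n+1}Nx$ and $x''=\Pi_nNx'$. We claim that
\begin{equation}\label{back}
\|x'\|\le C\|x''\|,
\end{equation}
with $C$ independent of $x$. Consider the polyhedron of those $\hat x\in\ran\Pi_n$ such that $N\hat x$ agrees with $x'$ on the nonzero coordinates of $x'$. It contains $x$, and its defining matrix takes finitely many values. By Hoffman's bound at the origin, it has a point with $\|\hat x\|\le C\|x'\|$. By (G1),
\[
\|x'\|^2=\langle\hat x,Nx'\rangle\le\langle\hat x,x''\rangle\le C\|x'\|\|x''\|,
\]
which proves the claim.

Since $\Lambda$ is invertible on $F$, \eqref{back} implies $\|\Theta_n\Theta_{n-1}\delta\|\le C\|\Theta_{n+1}\Theta_n\Theta_{n-1}\delta\|$ for all $\delta\in E$. Take $\delta=\delta^{n-2}$, and use \eqref{diff} and the Lipschitz continuity of $\Theta_n$:
\[
\|\delta^n\|\le C\|\delta^{n+1}\|+Cq^n\sum_{j=0}^2\|\delta^{n-j}\|+C\exp(-cn^2).
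\]
By Lemma \ref{L:gauss}, $\delta^n=O(\exp(-cn^2))$. Since $w_g^n=\delta_g^n$ for $g\notin S_n$, the theorem follows after decreasing $c$. \qed

\subsection{Proof of Theorem \ref{T:exact}}

We keep the previous notation. The block $N_{II}$ is singular exactly when $1/\tau$ is an eigenvalue of $X|_{F_I}(X|_{F_I})^*$. So in case (i) both $N_{AA}$ and $N$ are invertible, and (a) holds in both cases. When $S_n=A$, define $x^n\in\ran\Pi_n$ by $x_g^n=J_g^{-1/2}\delta_g^n$ on $A$ and $x_g^n=\|w_g^n\|$ on $D$. This sequence is flat, and $\delta^n=\Lambda x^n+O(q^n\|x^n\|)$.

\emph{Suppose that $S_0=S_1=A$.} Then $(\tilde w^n)$ is an orbit of $w\mapsto\G_0(Mw+b)$ on $F_A$. The derivative of this map at $\bar w$ is similar to $N_{AA}$, so it is invertible. Lemma \ref{L:noeth}, applied to the square of the map, gives $\varepsilon_n=0$ for $n$ large. By \eqref{diff},
\[
x^{n+1}=\Pi_{n+1}Nx^n+O(q^n\|x^n\|).
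\]
If $x^n$ vanishes for some large $n$, it stays zero and we are done. Otherwise, put $t_n=\|x^{n+1}\|/\|x^n\|$. Then \eqref{back} gives
\begin{equation}\label{ratio}
1\le Ct_{n+1}+Cq^n/t_n .
\end{equation}
Let $I_n=\supp(w^n)$. On $I_{n+1}$ we have $\sigma_g(z^{n+1})>0$, so the linearization leading to \eqref{diff} also gives
\[
x^{n+1}=N_{I_{n+1}I_n}x^n+O(q^n\|x^n\|).
\]
We have $|I_{n+1}|\ge|I_n|$ infinitely often. At those times this block is injective by (a), so $t_n\ge c$. By \eqref{ratio} and induction, $t_n\ge\min(c,1/(2C))$ for all large $n$. This contradicts flatness.

\emph{Suppose that (i) holds and $S_i=A\cup\{h\}$ for some $i$.} By \eqref{SU}, only the case $U_{i+1}=\{h\}$ needs a proof. Let $n\equiv i+1\pmod 2$, so that $S_n=A$. The map of $F_A$ sending $\tilde w^n$ to $\tilde w^{n+2}$ has a derivative at $\bar w$ similar to $(N^2)_{AA}$, which is positive definite. So $\varepsilon_n=0$ by Lemma \ref{L:noeth}. As $\Pi_i$ is the identity, \eqref{diff} gives
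\[
x^{n+2}=\Pi_nN^2x^n+O(q^n\|x^n\|).
\]
By (G1), $\langle x^n,\Pi_nN^2x^n\rangle\ge\|Nx^n\|^2\ge c\|x^n\|^2$. Hence $\|x^{n+2}\|\ge c\|x^n\|$, and flatness forces $x^n=0$ for $n$ large.

\emph{Suppose that (ii) holds and $S_i\ne A$ for some $i$.} Then $z^n-\bar z$ is not flat, so it equals $n^k\rho^n(\zeta^n+o(1))$ for a nonzero $2$-periodic $\zeta^n$. Let $\Pi$ be the identity on $A$ and the positive part on $D$, and put $\omega^n=\Pi\Lambda\zeta^n$. To leading order, the iteration reads $\rho\zeta^{n+1}=M\Lambda\omega^n$. Therefore $\omega^0$ and $\omega^1$ are both nonzero, and
\[
\rho\Lambda\zeta^{n+1}=N\omega^n,\qquad\rho\omega^{n+1}=N_{I_{n+1}I_n}\omega^n,
\]
where now $I_n=A\cup\supp(\omega^n)$. So $\omega^n$ is an eigenvector of $N_{I_nI_{n+1}}N_{I_{n+1}I_n}$ with eigenvalue $\rho^2$. The number $(\Lambda\zeta^{n+1})_g$ is positive for $g\in D\cap I_{n+1}$, and nonzero for $g\in D\setminus I_{n+1}$ by (b). Since $\sigma_g(z^n)=n^k\rho^n((\Lambda\zeta^n)_g+o(1))$, we get $U_0=U_1=\emptyset$, and \eqref{SU} concludes.

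\emph{Genericity.} Fix $I,I'$. The property that $N_{II'}$ has full rank and simple positive singular values is the nonvanishing of a polynomial in the entries of $N$. This polynomial is not zero. To see it, take $N$ diagonal on $F_{I\cap I'}$, pair as many elements of $I\setminus I'$ as possible with elements of $I'\setminus I$, and give distinct positive values to these entries.

When the property holds, the block $N_{II'}$ determines finitely many unit vectors $x$ as in (b). Let $g\in D\setminus I$. If $g\notin I'$, then $(Nx)_g$ is a nonzero linear form in entries that do not occur in the block. If $g\in I'$, it contains the term $N_{gg}x_g$ with $x_g>0$, and $N_{gg}$ does not occur in the block. By Fubini's theorem, (b) holds almost everywhere. \qed

\subsection{Proof of Theorem \ref{T:chaos}}

We use the curvature of the Euclidean norm to make the algorithm simulate a threshold network whose weights are not symmetric.

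\emph{The network.} Let $Y_1,\dots,Y_p$, with $p=2^k$, list the subsets of $\{1,\dots,k\}$, and put $I_j=[2j-1,2j]$. Define continuous functions $f_0,\dots,f_k$, affine between consecutive integers and constant on $]-\infty,1]$ and on $[2p,+\infty[$, as follows. Set $f_0(2j-1)=0$ and $f_0(2j)=2p+1$. For $l\ge1$, set $f_l=1$ on $I_j$ if $l\in Y_j$, and $f_l=-1$ on $I_j$ otherwise. Using new labels $1',\dots,(2p)'$, we can write
\[
f_l(x)=\beta_l+\sum_{j=1}^{2p}W_{lj'}(x-j)_+ .
\]
Put also $\beta_{j'}=-j$, $W_{j'0}=1$, and $W_{j'l}=0$ for $l\ge1$.

\emph{The problem.} The groups are the elements of
\[
\mathcal V_0=\{o_0,0,1,\dots,k\},\quad\mathcal V_1=\{o_1,1',\dots,(2p)'\}.
\]
Let $0<\epsilon\le1$. Set $B_{hg}=0$ when $g,h$ lie in the same class. For $g\in\mathcal V_i$ and $h\in\mathcal V_{1-i}$, set
\[
B_{hg}=\begin{cases}1&\text{if }h=o_{1-i},\\
\epsilon\beta_h&\text{if }h\ne o_{1-i},\ g=o_i,\\
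W_{hg}&\text{otherwise.}\end{cases}
\]
Fix $\kappa\in\,]0,1]$ such that $\kappa\|B\|\le\theta-1$ for all $\epsilon\le1$. Each group has two coordinates $(r_g,s_g)$. In the variables $(r,s)$, let $X$ be the positive definite square root of
\[
\mathrm{Id}-\kappa\begin{pmatrix}0&B\\B^\top&0\end{pmatrix}.
\]
Take $\lambda=1$ and $y=X^{-1}\bar\eta$, where $\bar\eta_g=(1,0)$ for all $g$. Then $\bar w=0$ and $1\le L\le\theta$, so the step sizes in the statement lie in $[1,2[$. Put $\chi=\tau\kappa$, and let $(r,s)$ denote the coordinates of $w/\tau$. One iteration replaces $(r_h,s_h)$ by $(\|z_h\|-1)_+z_h/\|z_h\|$, where
\[
z_h=(1,0)-(\tau-1)(r_h,s_h)+\chi\big((Bs)_h,(B^\top r)_h\big).
\]

\emph{The simulation.} Let $R=2p+2$. Say that a point has \emph{type} $i$ if it is supported in $\mathcal V_i$ and
\[
(r_{o_i},s_{o_i})=a(1,t),\qquad(r_g,s_g)=\epsilon a\xi_g(1,t_g)
\]
for $g\in\mathcal V_i\setminus\{o_i\}$, with
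\begin{gather}
0<a\le\epsilon^2t,\quad t\le\epsilon^2/2,\quad|t_g-t|\le t\sqrt\epsilon,\label{adm}\\
0\le\xi_g\le R.\label{adm2}
\end{gather}
Below, implied constants depend only on $k$, and $\epsilon$ is small in terms of $k$.

Take a point of type $i$. For $g\in\mathcal V_i$ we have $0\le s_g\le r_g\le1$, and so
\[
\|z_g\|^2=1-2(\tau-1)r_g+(\tau-1)^2(r_g^2+s_g^2)\le1 .
\]
These groups vanish at the next iteration. For $h\in\mathcal V_{1-i}$ we have $(r_h,s_h)=0$ and $(B^\top r)_h=a(1+O(\epsilon))$. Moreover $(Bs)_{o_{1-i}}=at(1+O(\epsilon))$, while for $h\ne o_{1-i}$,
\[
(Bs)_h=\epsilon at\Big(\beta_h+\sum_gW_{hg}\xi_g+O(\sqrt\epsilon)\Big).
\]
Since $a^2\le\epsilon^2at$, it follows that
\begin{align*}
\|z_h\|-1&=\chi\big((Bs)_h+O(\epsilon^2at)\big),\\
z_h/\|z_h\|&=\big(1+O(\epsilon),\ \chi a(1+O(\epsilon))\big).
\end{align*}
The next iterate thus has $a^+=\chi at(1+O(\epsilon))$, slopes $t^+$ and $t_h^+$ of the form $\chi a(1+O(\epsilon))$, and
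\[
\xi_h^+=\Big(\beta_h+\sum_gW_{hg}\xi_g+O(\sqrt\epsilon)\Big)_+ .
\]
For $\epsilon$ small, these parameters satisfy \eqref{adm}.

Starting from type $0$, we get $\xi_{j'}^+=(\xi_0-j+O(\sqrt\epsilon))_+\le R$, so the next iterate has type $1$. After one more iteration,
\begin{equation}\label{sim}
\xi_l^{++}=\big(f_l(\xi_0)+O(\sqrt\epsilon)\big)_+,\qquad0\le l\le k .
\end{equation}
Fix $\epsilon$ so small that the errors in \eqref{sim} are at most $1/2$ in absolute value. Then \eqref{adm2} holds again, and by induction all even iterates have type $0$.

\emph{The initialization.} Fix $a,t$ as in \eqref{adm}. Start from the point of type $0$ with $t_g=t$, $\xi_0=x\in[0,R]$ and $\xi_l=0$ for $l\ge1$. Let $\phi_n(x)$ be the value of $\xi_0$ at iteration $2n$. It is continuous in $x$, and $\phi_0(x)=x$.

Choose $j_n$ with $Y_{j_n}=\Sigma_{n+1}$, and put $\mathcal J_0=I_{j_0}$. Suppose that $\mathcal J_n$ is a compact interval with $\phi_n(\mathcal J_n)=I_{j_n}$. By \eqref{sim}, $\phi_{n+1}$ takes on $\mathcal J_n$ a value at most $1/2$ and a value at least $2p+1/2$. So some compact interval $\mathcal J_{n+1}\subset\mathcal J_n$ satisfies $\phi_{n+1}(\mathcal J_{n+1})=I_{j_{n+1}}$.

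Take $x\in\bigcap_n\mathcal J_n$. For $1\le l\le k$, $f_l(\phi_n(x))$ equals $1$ if $l\in\Sigma_{n+1}$, and $-1$ otherwise. By \eqref{sim}, $w_l^{2n+2}\ne0$ exactly when $l\in\Sigma_{n+1}$. \qed

\begin{thebibliography}{99}
\bibitem{BLJ} F. Bach, G. Lanckriet and M. Jordan, ``Multiple kernel learning, conic duality, and the SMO algorithm,'' ICML, 2004.
\bibitem{MRS} S. Mosci, L. Rosasco, M. Santoro, A. Verri and S. Villa, ``Solving structured sparsity regularization with proximal methods,'' ECML PKDD, 2010.
\bibitem{GRV} G. Garrigos, L. Rosasco and S. Villa, ``Sparse multiple kernel learning: support identification via mirror stratifiability,'' arXiv:1803.00783, 2018.
\bibitem{Tse} P. Tseng, ``Approximation accuracy, gradient methods, and error bound for structured convex optimization,'' \emph{Math. Program.}, vol. 125, 2010.
\bibitem{ZZS} Z. Zhou, Q. Zhang and A. M.-C. So, ``$\ell_{1,p}$-norm regularization: error bounds and convergence rate analysis of first-order methods,'' ICML, 2015.
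\bibitem{LFP} J. Liang, J. Fadili and G. Peyr\'e, ``Activity identification and local linear convergence of forward--backward-type methods,'' \emph{SIAM J. Optim.}, vol. 27, 2017.
\bibitem{NSH} J. Nutini, M. Schmidt and W. Hare, ``Active-set complexity of proximal gradient: how long does it take to find the sparsity pattern?'' arXiv:1712.03577, 2017.
\bibitem{TBZ} S. Tao, D. Boley and S. Zhang, ``Local linear convergence of ISTA and FISTA on the LASSO problem,'' \emph{SIAM J. Optim.}, vol. 26, 2016.
\bibitem{HYZ} E. Hale, W. Yin and Y. Zhang, ``Fixed-point continuation for $\ell_1$-minimization: methodology and convergence,'' \emph{SIAM J. Optim.}, vol. 19, 2008.
\bibitem{FMP} J. Fadili, J. Malick and G. Peyr\'e, ``Sensitivity analysis for mirror-stratifiable convex functions,'' \emph{SIAM J. Optim.}, vol. 28, 2018.
\bibitem{GRV2} G. Garrigos, L. Rosasco and S. Villa, ``Thresholding gradient methods in Hilbert spaces: support identification and linear convergence,'' arXiv:1712.00357, 2017.
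\bibitem{BI} G. Bareilles and F. Iutzeler, ``On the interplay between acceleration and identification for the proximal gradient algorithm,'' arXiv:1909.08944, 2019.
\bibitem{FFK} F. Facchinei, A. Fischer and C. Kanzow, ``On the accurate identification of active constraints,'' \emph{SIAM J. Optim.}, vol. 9, 1998.
\bibitem{XTY} Z. Xia, M. Tao and G. Yin, ``KL-guided support selection and subspace cubic Newton methods for sparse optimization,'' arXiv:2611.22940, 2026.
\bibitem{BBMS} P. B\'egout, J. Bolte, T. Mariotti and F. J. Silva, ``Gradient extremals, talwegs, valleys, and directional alignment for generic gradient descent,'' TSE Working Paper 1735, 2026.
\bibitem{CLPZ} S. Chen, X. Li, J. Peng and Y. Zhao, ``On the convergence direction of gradient descent,'' ICLR, 2026.
\bibitem{GO} E. Goles and J. Olivos, ``Periodic behaviour of generalized threshold functions,'' \emph{Discrete Math.}, vol. 30, 1980.
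\bibitem{MW} C. M. Marcus and R. M. Westervelt, ``Dynamics of iterated-map neural networks,'' \emph{Phys. Rev. A}, vol. 40, 1989.
\bibitem{LT} Z.-Q. Luo and P. Tseng, ``Error bound and convergence analysis of matrix splitting algorithms for the affine variational inequality problem,'' \emph{SIAM J. Optim.}, vol. 2, 1992.
\bibitem{LY} T.-Y. Li and J. A. Yorke, ``Period three implies chaos,'' \emph{Amer. Math. Monthly}, vol. 82, 1975.
\bibitem{Hof} A. J. Hoffman, ``On approximate solutions of systems of linear inequalities,'' \emph{J. Res. Nat. Bur. Standards}, vol. 49, 1952.
\end{thebibliography}

\end{document}
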